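\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\sO}{O^{\sim}}
\newcommand{\cost}{\mathsf{c}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Slice}{Slice}
\DeclareMathOperator{\GridPivots}{GridPivots}

\title{A fast, deterministic algorithm for the Hermite diagonals\\
of all leading submatrices of a polynomial matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\m F\in\K[x]^{n\times n}$ be a matrix of any rank over any field, with
average column degree at most $s\ge1$. We show that the pivots of the Hermite
normal forms of all $n^2$ leading submatrices of $\m F$ can be found
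deterministically with $\sO(n^\omega s)$ field operations. Up to logarithmic
factors this is the best known cost for $\m F$ alone. The same bound holds for
the Hermite diagonals of all cyclic rotations of the rows, and for all leading
principal minors. It also holds, with a Monte Carlo algorithm over a large
enough field, for the Smith forms of all leading principal submatrices. The last
two results extend to any sequence of $O(n)$ submatrices, given in advance, in
which neighbours differ by one row or column. For arbitrary input, the earlier
bounds known to us are larger by a factor of $n$.
\end{abstract}

\section{Introduction}

Unimodular column operations bring any matrix over $\K[x]$ to a unique column
echelon form, its Hermite normal form. The first nonzero entry in each nonzero
column of this form is a monic polynomial called a pivot. By the \emph{Hermite
diagonal} we mean the list whose $i$-th entry is the pivot in row $i$, or $0$ if
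that row has none. For a nonsingular matrix this is the usual diagonal. Given
$\m F\in\K[x]^{n\times n}$, form the table
\[
\begin{bmatrix}
h_{11}&h_{12}&\cdots&h_{1n}\\
\vdots&\vdots&&\vdots\\
h_{n1}&h_{n2}&\cdots&h_{nn}
\end{bmatrix}
\]
whose $j$-th column is the Hermite diagonal of the first $j$ columns of $\m F$.
The leading $i\times j$ submatrix of $\m F$ then has Hermite diagonal
$(h_{1j},\dots,h_{ij})$. If $\m F$ has degree $d\ge1$, the whole table has only
$O(n^2d)$ coefficients, as $\m F$ does. We ask whether it can be computed as
quickly as its last column.

The cost of that last column is well understood. Let $2<\omega\le3$ be an
exponent for matrix multiplication over $\K$, let $\sO$ suppress logarithmic
factors, and let $s\ge1$ bound the average column degree of $\m F$. Hafner and
McCurley \cite{HM} found Hermite forms in $\sO(n^{\omega+1}d)$ operations, and
Gupta and Storjohann \cite{GS} in $\sO(n^3d)$ with randomization. Zhou and
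Labahn \cite{ZL16} saw that, for nonsingular $\m F$, the diagonal can be found
before the rest of the form, deterministically and in $\sO(n^\omega s)$
operations. Labahn, Neiger and Zhou \cite{LNZ} obtained this bound for the
determinant and the full form. Rectangular matrices and rank profiles are
treated in \cite{NRS,LNVZ}, and a Las Vegas algorithm of Storjohann \cite{Sto}
gives one Smith form in $\sO(n^\omega d)$. The recent paper \cite{BNP} computes
a leading submatrix of a Hermite form, which is a different object from the
Hermite form of a leading submatrix.

Invariants of all leading submatrices arise throughout elimination. The leading
principal minors are the pivots of Bareiss's method \cite{Bar}, and Kannan and
Bachem \cite{KB} put the leading principal submatrices into Hermite form one
after another. Over a field, Dumas, Pernet and Sultan \cite{DPS} obtain the rank
profiles of all leading submatrices from one elimination, and their rank profile
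matrix carries the same information as our table when $d=0$. For arbitrary
polynomial matrices we know of nothing faster than $n$ separate computations,
whether for the table, the minors or the Smith forms. More is known for
characteristic matrices, provided all the constant matrices involved are cyclic.
Frandsen and Sankowski \cite{FS} then update the characteristic polynomial after
a rank-one change in $\sO(n^2)$ operations. Van den Brand, Karczmarz and Patel
\cite[Theorem 1.3]{BKP} carry a Frobenius form through $k$ such changes in
$\sO(n^2k^{\omega-2})$ operations by a Monte Carlo algorithm.

The recursion of \cite{ZL16} halves the rows, and an obvious idea is to halve
the columns as well. There are then four recursive calls instead of two. Each
can inherit the full degree sum $ns$, and charging this to each gives
$\sO(n^3s)$. Our main observation is that the subproblems along one diagonal of
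the table are the diagonal blocks of a single block triangular form of
$\left[\begin{smallmatrix}\m F\\ \m I\end{smallmatrix}\right]$, with the rows of
$\m F$ and $\m I$ interleaved. When each is represented by a reduced basis, they
share the degree sum between them.

This gives the whole table deterministically in $\sO(n^\omega s)$ operations,
with no condition on the field or on the rank profile. More generally, it gives
the pivots for any two-parameter increasing family of row sets that grow one row
at a time, for instance the Hermite diagonals of all cyclic rotations of the
rows. With $k\ge3$ parameters the cost is $\sO(n^ks)$, which is softly linear in
the worst-case output size. We then consider $O(n)$ submatrices, given in
advance, with neighbours differing by one row or column. In $\sO(n^\omega s)$
operations we find the determinants of all the square ones deterministically,
and all the Smith forms by a Monte Carlo algorithm over a large enough field. In
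particular, the characteristic polynomials and Frobenius forms of all leading
principal submatrices of a constant matrix, cyclic or not, cost $\sO(n^\omega)$
in total, the forms being Monte Carlo.

Section~\ref{sec:prelim} introduces slices and heights and recalls the
algorithms that we call. Section~\ref{sec:diag} computes the table, and
Section~\ref{sec:walk} the minors and Smith forms. We close with two open
questions.

\section{Preliminaries}\label{sec:prelim}

We write $\m B_S$ for the rows of $\m B$ indexed by $S$. The degree of a vector
is the largest degree of its entries, and zero rows or columns contribute $0$ to
sums of degrees. A matrix has \emph{size} $(\mu,\sigma)$ if it has at most $\mu$
rows, at most $\mu$ columns, and column degrees summing to at most $\sigma$. We
put
\[
\cost(\mu,\sigma)=\mu^{\omega-1}(\mu+\sigma).
\]

\subsection{Slices and Heights}

Every subproblem in our algorithms is a module of the following kind.

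\begin{defn}
Let $L$ be a submodule of $\K[x]^E$, with $E$ finite. For
$S\subseteq S'\subseteq E$, the \emph{slice} of $L$ between $S$ and $S'$ is
\[
L[S,S']=\{\,y_{S'\setminus S}\;:\;y\in L,\ y_S=0\,\}.
\]
For $e\notin S$, the \emph{pivot} $p(e\mid S)$ is the monic or zero generator of
the ideal $L[S,S\cup\{e\}]$.
\end{defn}

If $L$ is the column module of a matrix, the echelon shape shows that entry $i$
of its Hermite diagonal is $p(i\mid\{1,\dots,i-1\})$. A slice of a slice is a
slice: for $S\subseteq U\subseteq U'\subseteq S'$,
\begin{equation}\label{eq:trans}
L[U,U']=\bigl(L[S,S']\bigr)[\,U\setminus S,\;U'\setminus S\,].
\end{equation}

A matrix $\m B$ with column degrees $b_j$ is \emph{column reduced} if the leading
coefficient vectors of its columns are independent. Equivalently, it has no zero
column and satisfies the predictable degree property
$\deg(\m Bv)=\max_j(\deg v_j+b_j)$ for all $v$. Hence an isomorphism of modules
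that preserves the degrees of all vectors maps column reduced bases to column
reduced bases.

\begin{defn}
The \emph{height} $\hgt L$ is the largest degree of a maximal minor of a basis
of $L$. The zero module has height $0$.
\end{defn}

The height does not depend on the basis. It equals the sum of the column degrees
of a column reduced basis, and is at most that sum for any generating matrix
(see \cite{For}). If $L$ has rank $|E|$, then $\hgt L=\dim_\K\K[x]^E/L$.

\begin{lem}\label{lem:add}
If $S_0\subseteq S_1\subseteq\dots\subseteq S_q\subseteq E$, then
$\sum_{l=1}^q\hgt L[S_{l-1},S_l]\le\hgt L$.
\end{lem}
\begin{proof}
Heights are nonnegative, so we may extend the chain and assume $S_0=\emptyset$
and $S_q=E$. Choose a basis $\m B_l$ of each slice, and lift its columns to
vectors of $L$ that vanish on $S_{l-1}$. The lifts generate $L$, since they clear
the coordinates of any $y\in L$ one block at a time. They form a block lower
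triangular matrix with diagonal blocks $\m B_l$, so they are a basis. Pick in
each $\m B_l$ a maximal minor of largest degree. The product of these is, up to
sign, a maximal minor of that basis.
\end{proof}

In particular each column of the table $(h_{ij})$ has total degree at most $ns$.

\subsection{Kernel Bases and Column Bases}

For a shift $\vec t=(t_j)$, a kernel basis $\m N$ is \emph{$\vec t$-minimal} if
$\operatorname{diag}(x^{t_j})\,\m N$ is column reduced. The column degrees of
this product are the \emph{$\vec t$-column degrees} of $\m N$. We use the
following known results.

\begin{thm}\label{thm:known}
Let $\m M$ have size $(\mu,\sigma)$. Each of the following can be computed
deterministically with $\sO(\cost(\mu,\sigma))$ operations.
\begin{enumerate}
\item[(a)] A $\vec t$-minimal kernel basis $\m N$ of $\m M_S$ and the product
$\m{MN}$, for any row set $S$ and any nonnegative $\vec t$ that bounds the column
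degrees of $\m M$ and has sum at most $\sigma$. The $\vec t$-column degrees of
$\m N$ sum to at most $\sigma$, and so $\m{MN}$ has size $(\mu,\sigma)$.
\item[(b)] If $\m M$ has full row rank, a nonsingular column reduced matrix with
the same column module.
\item[(c)] If $\m M$ is square, its determinant.
\end{enumerate}
\end{thm}

Part (a) is due to Zhou, Labahn and Storjohann \cite[Theorems 3.4, 3.7,
4.1]{ZLS}, with the conditions on shape and rank removed in \cite[Theorems 3.3,
4.1]{LNVZ}. For (b), take the column basis of \cite{ZL13}, which again has size
$(\mu,\sigma)$ \cite[proof of Proposition 3.3]{LNZ}, and then its Popov form
\cite[Theorem 1.3]{NV}. Part (c) is \cite[Theorem 1.1]{LNZ}, singular matrices
being detected by (a).

\subsection{Example}

\begin{exmp}\label{ex:1}
Over $\mathbb Z_7[x]$, let $L$ be the column module of
\[
\m F=\begin{bmatrix}x^2&x&1\\x&1&x\\1&x+1&0\end{bmatrix}.
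\]
Its height is $\deg\det\m F=4$. Multiplying the last two rows by a kernel basis
of the first row, and then reducing, gives the bases
\[
\begin{bmatrix}1-x^2&x-x^3\\x+1&1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1-x^2&0\\x+1&1-x-x^2\end{bmatrix}
\]
of $L[\{1\},\{1,2,3\}]$. The second is column reduced, and this slice has height
$4$. By Lemma~\ref{lem:add} nothing is left for $L[\emptyset,\{1\}]$, which is
indeed all of $\mathbb Z_7[x]$.\qed
\end{exmp}

\section{Determining the Diagonals of All Leading Submatrices}\label{sec:diag}

We first show how to compute a reduced basis of one slice. We then arrange many
slices in a grid and add up their heights.

\subsection{Reduced Bases of Slices}

To charge a subproblem only for its own height, we must column reduce a
rectangular matrix at a cost governed by the sum of its column degrees. The
bound of \cite{NRS} depends on the largest degree, which is too weak here. We
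use partial linearization, a technique that we take from \cite{GSSV}. In both of
the next two proofs $\delta=1+\lfloor\sigma/\mu\rfloor$, so that
$\sigma/\delta<\mu$ and $\mu\delta\le\mu+\sigma$.

\begin{lem}\label{lem:ker}
If the transpose of $\m M$ has size $(\mu,\sigma)$, then a column reduced kernel
basis of $\m M$ can be computed with $\sO(\cost(\mu,\sigma))$ operations. Its
column degrees sum to at most $2(\mu+\sigma)$.
\end{lem}
\begin{proof}
Write each nonzero row as $\m m=\sum_{l=0}^ax^{l\delta}\m m_l$ with
$\deg\m m_l<\delta$ and $a\le\deg(\m m)/\delta$. Introduce new unknowns
$z_1,\dots,z_a$, set $z_0=z_{a+1}=0$, and replace the equation $\m my=0$ by
\[
\m m_ly+x^\delta z_{l+1}=z_l\qquad(0\le l\le a).
\]
Read from $l=a$ downwards, these equations determine the $z_l$ from $y$ and end
with $\m my=0$. Read from $l=0$ upwards, they give $\deg z_l\le\deg y$. Thus
dropping the new unknowns is a degree preserving isomorphism from the solutions
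of the new system onto the kernel of $\m M$. The new system has degree at most
$\delta$ and at most $2\mu$ equations and unknowns. Apply
Theorem~\ref{thm:known}(a) to it with the shift $(\delta,\dots,\delta)$.
\end{proof}

\begin{lem}\label{lem:slice}
Let $\m B$ have size $(\mu,\sigma)$ and column module $L$. For any row sets
$S\subseteq S'$, a column reduced basis of $L[S,S']$ can be computed
deterministically with $\sO(\cost(\mu,\sigma))$ operations.
\end{lem}
\begin{proof}
Theorem~\ref{thm:known}(a) gives a kernel basis $\m N$ of $\m B_S$ and the matrix
$\m M=\m B_{S'\setminus S}\m N$, of size $(\mu,\sigma)$, which generates
$L'=L[S,S']$. It remains to reduce $\m M$.

By Lemma~\ref{lem:ker}, compute a row reduced basis $\m W$ of the left kernel of
$\m M$. Choose a set of columns on which the leading row coefficient matrix of
$\m W$ is invertible, and let $P$ be its complement. Then
$|P|=\operatorname{rank}\m M$. If $\m Wy=0$ and $y\ne0$, the leading coefficient
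vector of $y$ is annihilated by the leading matrix of $\m W$, so it cannot vanish
on $P$. Hence $y\mapsto y_P$ is injective on the kernel of $\m W$, which contains
$L'$. It follows that $\m M_P$ has full row rank.
Theorem~\ref{thm:known}(b) gives a nonsingular column reduced $\m G$ with the
same column module as $\m M_P$, and its column degrees $g_j$ sum to at most
$\sigma$. By injectivity,
\[
L'=\{\,y:\ \m Wy=0\text{ and }y_P=\m Gv\text{ for some polynomial vector }v\,\}.
\]

Write column $j$ of $\m G$ as $\sum_{0\le l\le g_j/\delta}x^{l\delta}\m g_{jl}$
with $\deg\m g_{jl}<\delta$. Take an unknown $v_{jl}$ for each term, and consider
the system
\[
\m Wy=0,\qquad y_P=\sum_{j,l}\m g_{jl}v_{jl},\qquad v_{j,l+1}=x^\delta v_{jl}.
\]
Every solution satisfies $y_P=\m G\,(v_{j0})_j$, so projection onto $y$ is an
isomorphism from the solutions onto $L'$. It preserves degrees, because the
predictable degree property gives $\deg v_{jl}\le\deg v_{j0}+g_j\le\deg y$. The
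system has $O(\mu)$ equations and unknowns, and its row degrees sum to
$O(\mu+\sigma)$. Lemma~\ref{lem:ker} gives a column reduced basis of its
solutions, and this projects to a column reduced basis of $L'$.
\end{proof}

We denote the result by $\Slice(\m B,S,S')$. It has size
$(|S'\setminus S|,\ \hgt L[S,S'])$, whatever the size of $\m B$ was.

\subsection{Pivots on a Grid}

\begin{defn}
A \emph{grid} of dimension $k$ and side $n$ on $E$ is a family of sets
$S(a)\subseteq E$, indexed by $a\in\{0,\dots,n\}^k$, with the following property.
If $a'$ is obtained by adding $1$ to one coordinate of $a$, then either
$S(a')=S(a)$ or $S(a')=S(a)\cup\{e\}$ for some $e\notin S(a)$. In the second
case, $p(e\mid S(a))$ is a \emph{pivot of $L$ on the grid}.
\end{defn}

A grid is specified by $S(0)$ and the element added along each edge. When
$S(0)=\emptyset$, each increasing lattice path from the origin lists some rows in
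some order. The pivots along the path are the Hermite diagonal for that order.

Repeating the boundary sets, we may assume that $n$ is a power of two. Write
$\m 1=(1,\dots,1)$. To the cube with lowest corner $a$ and side $m$ we attach the
slice
\[
L_{a,m}=L[S(a),\,S(a+m\m 1)],
\]
which has at most $km$ coordinates. By \eqref{eq:trans} it determines the slices
of all subcubes and the pivots on all their edges. This proves that
Algorithm~\ref{alg:grid} is correct.

\begin{algorithm}[t]
\caption{$\GridPivots(\m B,a,m)$}\label{alg:grid}
\begin{algorithmic}[1]
\REQUIRE a column reduced basis $\m B$ of $L_{a,m}$, with $m$ a power of two.
\ENSURE the pivots of $L$ on the cube with lowest corner $a$ and side $m$.
\IF{$m=1$}
\FOR{each edge $b\to b'$ of the cube with $S(b')\ne S(b)$}
\STATE output $\Slice(\m B,\,S(b)\setminus S(a),\,S(b')\setminus S(a))$ made
monic, or $0$ if it is empty;
\ENDFOR
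\ELSE
\FOR{each $b\in a+\{0,m/2\}^k$}
\STATE $\m B':=\Slice(\m B,\,S(b)\setminus S(a),\,S(b+\frac m2\m 1)\setminus S(a))$;
\STATE $\GridPivots(\m B',b,m/2)$;
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:grid}
Fix $k\ge1$, and let $\m A$ have size $(O(n),O(ns))$ with $s\ge1$. The pivots of
its column module on any grid of dimension $k$ and side $n$ can be computed
deterministically with $\sO\bigl((n^\omega+n^k)s\bigr)$ operations. For $k=2$
this is $\sO(n^\omega s)$.
\end{thm}
\begin{proof}
Let $L$ be the column module and $\xi=\hgt L\in O(ns)$. One call to $\Slice$
gives a reduced basis of $L_{0,n}$ within the bound, and we pass it to
Algorithm~\ref{alg:grid}. Outside its recursive calls, a cube of side $m$ makes
$O(1)$ calls to $\Slice$ on a matrix of size $(km,\hgt L_{a,m})$. These cost
$\sO(m^{\omega-1}(m+\hgt L_{a,m}))$.

Group the $(n/m)^k$ cubes of side $m$ into diagonals, with lowest corners
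$a,\ a+m\m 1,\ a+2m\m 1,\dots$. Each diagonal starts at a corner having a zero
coordinate, so there are at most $k(n/m)^{k-1}$ of them. The slices on one
diagonal are the consecutive slices of the chain
\[
S(a)\subseteq S(a+m\m 1)\subseteq S(a+2m\m 1)\subseteq\cdots,
\]
so by Lemma~\ref{lem:add} their heights sum to at most $\xi$. All cubes of side
$m$ together therefore cost
\[
\sO\Bigl(m^{\omega-1}\bigl((n/m)^km+(n/m)^{k-1}\xi\bigr)\Bigr)
\subseteq\sO\bigl(m^{\omega-k}n^ks\bigr).
\]
This is largest at $m=n$ or at $m=1$, and $m$ takes $1+\log_2n$ values.
\end{proof}

For $k=1$ the algorithm is essentially the diagonal algorithm of \cite{ZL16}.
The theorem says that a second parameter is free.

\begin{cor}\label{cor:table}
Let $\m F\in\K[x]^{n\times n}$ have average column degree at most $s$, where
$s\ge1$. The following can be computed deterministically with $\sO(n^\omega s)$
operations:
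\begin{enumerate}
\item[(a)] the table $(h_{ij})$, which lists the Hermite diagonals of all leading
submatrices of $\m F$;
\item[(b)] the Hermite diagonals of the $n$ matrices obtained by rotating the
rows of $\m F$ cyclically.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), take $\m A=\left[\begin{smallmatrix}\m F\\ \m I\end{smallmatrix}\right]$
and label its rows $y_1,\dots,y_n,u_1,\dots,u_n$. Its column module consists of
the pairs $(\m Fu,u)$, so setting the coordinate $u_j$ to zero removes column $j$
of $\m F$. On the grid
\[
S(i,l)=\{y_1,\dots,y_i\}\cup\{u_j:j>n-l\}
\]
we therefore have $h_{ij}=p(y_i\mid S(i-1,n-j))$.

For (b), take $\m A=\m F$ and the grid of side $2n$ in which $S(a,b)$ is the set
of residues modulo $n$ of the integers $j$ with $2n-a<j\le b$. For $0\le c<n$,
the rotation that starts at row $c+1$ is the path from $(2n-c,\,c)$ to
$(2n-c,\,c+n)$.
\end{proof}

Part (a) also gives the rank profile matrix of $\m F$ over $\K(x)$. Its ones are
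at the first nonzero entry of each row of the table.

\begin{exmp}
The matrix of Example~\ref{ex:1} has the table
\[
\begin{bmatrix}x^2&x&1\\0&0&x^2-1\\0&x^2+x-1&x^2+x-1\end{bmatrix}.
\]
The entry $h_{22}=0$ records that the leading $2\times2$ minor vanishes. The rank
profile matrix has its ones at $(1,1)$, $(2,3)$ and $(3,2)$.\qed
\end{exmp}

\begin{rem}
For $k\ge3$, Theorem~\ref{thm:grid} is optimal up to logarithmic factors. Take a
generic $kn\times n$ matrix of degree $s$, split its rows into $k$ groups of $n$,
and let $S(a)$ contain the first $a_l$ rows of group $l$. At each of the
$\Theta(n^{k-1})$ points with $|S(a)|=n-1$, the maximal minors on the rows $S(a)$
are coprime. The next pivot is then an $n\times n$ minor, up to a constant, and
has degree $ns$. So the output has $\Omega(n^ks)$ coefficients.
\end{rem}

\section{Minors and Smith Forms}\label{sec:walk}

A \emph{walk} in $\m F\in\K[x]^{n\times n}$ is a sequence of submatrices
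$\m F_{I_t,J_t}$, on rows $I_t$ and columns $J_t$, in which each step inserts or
deletes at most one row or one column. The leading principal submatrices lie on a
walk with fewer than $2n$ members. The row sets that describe a walk need not
increase, so Theorem~\ref{thm:grid} does not apply directly, but the same slices
can be used.

Throughout this section the walk is given in advance and has $O(n)$ members. We
pad $\m F$ with zeros and repeat the last member, so that $n$ is a power of two
and $t$ runs from $1$ to $n$. We put $\xi=ns$.

\subsection{Minors along a Walk}

Recursion on intervals of time is a standard device for updates known in advance
over a field; see for example \cite{BNS}. Over $\K(x)$ it loses a factor of $n$
to the growth of degrees, and reduced bases of slices avoid this loss.

For a basis $\m B$, put $\Delta(\m B,S)=\det\m B_S$ if $\m B_S$ is square, and
$\Delta(\m B,S)=0$ otherwise. An empty determinant is $1$.

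\begin{lem}\label{lem:minor}
Let $\m B$ and $\m B'$ be bases of $L$ and $L[S^-,S^+]$. There is a
$\lambda\in\K[x]$ such that
\[
\Delta(\m B,S)=\epsilon(S)\,\lambda\,\Delta(\m B',S\setminus S^-)
\qquad\text{whenever }S^-\subseteq S\subseteq S^+,
\]
where $\epsilon(S)$ is the sign of the permutation of $S$ that moves $S^-$ to the
front.
\end{lem}
\begin{proof}
Apply the construction in Lemma~\ref{lem:add} to
$\emptyset\subseteq S^-\subseteq S^+\subseteq E$. It gives a unimodular $\m U$
such that $\m{BU}$, with its rows reordered, is block lower triangular with
diagonal blocks $\m B_1,\m B',\m B_3$ of full column rank. If $\m B_1$ is not
square, then the rows $S^-$ are dependent. If $\m B_3$ has a column, then that
column of $\m{BU}$ vanishes on $S^+$. In both cases $\lambda=0$ works. Otherwise
take $\lambda=\det\m B_1/\det\m U$.
\end{proof}

\begin{thm}\label{thm:minors}
Let $\m F\in\K[x]^{n\times n}$ have average column degree at most $s$, where
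$s\ge1$. The determinants of all square members of a given walk with $O(n)$
members can be computed deterministically with $\sO(n^\omega s)$ operations.
\end{thm}
\begin{proof}
Take $\m A=\left[\begin{smallmatrix}\m F\\ \m I\end{smallmatrix}\right]$ and
$S_t=\{y_i:i\in I_t\}\cup\{u_j:j\notin J_t\}$. For a square member,
$\det\m F_{I_t,J_t}=\pm\Delta(\m A,S_t)$ with a known sign. Consecutive sets
$S_t$ differ in at most one element.

We describe a procedure that takes a basis $\m B$ and row sets $S_t$ for $t$ in
an interval $T$, and returns all the $\Delta(\m B,S_t)$. If $|T|=1$, it uses
Theorem~\ref{thm:known}(c). Otherwise it treats each half of $T$ as follows. Let
$S^-$ and $S^+$ be the intersection and the union of the $S_t$ in that half.
Compute $\m B'=\Slice(\m B,S^-,S^+)$, and find the
$\Delta(\m B',S_t\setminus S^-)$ recursively. If these all vanish, then so do the
$\Delta(\m B,S_t)$, by Lemma~\ref{lem:minor}. If one is nonzero, compute the
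corresponding $\Delta(\m B,S_t)$ by Theorem~\ref{thm:known}(c). One exact
division gives $\lambda$, and multiplication by $\pm\lambda$ gives the other
values.

We start from $\m B=\m A$. In every call $\m B$ has $O(|T|)$ rows, and its column
degrees sum to at most $\xi$ by Lemma~\ref{lem:add}. All minors therefore have
degree at most $\xi$. A call with $|T|=m$ costs $\sO(\cost(m,\xi)+m\xi)$ outside
its recursive calls, and there are $n/m$ such calls. Together they cost
$\sO(nm^{\omega-2}(m+\xi))\subseteq\sO(n^\omega s)$.
\end{proof}

\subsection{Random Combinations of Rows}

Put $\m C=[\,\m F\ \ \m I\,]$, and write $\m C(Z)$ for its columns with indices
in $Z$. Let $Z_t$ select the columns $J_t$ of $\m F$ and the columns
$i\notin I_t$ of $\m I$. Then $\m C(Z_t)$ is unimodularly equivalent to
$\operatorname{diag}(\m I,\m F_{I_t,J_t})$, so it is enough to find the Smith
forms of the $\m C(Z_t)$. Consecutive sets $Z_t$ differ in at most one element.

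Let $D_i(Z)$ be the monic gcd of the $i\times i$ minors of $\m C(Z)$, with
$D_i=1$ for $i\le0$. For $R\in\K^{n\times n}$, let $G_i(R,Z)$ be the monic or
zero gcd of the $i\times i$ minors of the first $i$ rows of $R\,\m C(Z)$. It is a
multiple of $D_i(Z)$, and it is the product of the first $i$ entries of the
Hermite diagonal of $R\,\m C(Z)$. With $\rho$ the rank of $\m C(Z)$, we call $R$
\emph{good} for $Z$ if
\[
G_i(R,Z)=D_i(Z)\ \text{ for } i<\rho,\qquad\text{and}\qquad G_\rho(R,Z)\ne0.
\]

Obtaining a Smith form from the Hermite diagonal of a randomized matrix is an
idea of Kaltofen, Krishnamoorthy and Saunders \cite{KKS}. We prove the variant
that we need, which allows any rank.

\begin{lem}\label{lem:random}
Fix $Z$, and draw the entries of $R$ and $R'$ independently and uniformly from a
finite set $\Gamma\subseteq\K$. With probability at least
$1-6n^2(\xi+1)/|\Gamma|$, both matrices are good for $Z$ and
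$\gcd(G_\rho(R,Z),G_\rho(R',Z))=D_\rho(Z)$.
\end{lem}
\begin{proof}
Suppose that some polynomials in $\K[X,x]$ have gcd $1$, total degree at most $n$
in the variables $X$, and degree at most $\xi$ in $x$. Over the algebraic closure
they have two coprime linear combinations $f$ and $g$: take $f$ nonzero, and
choose $g$ outside the finitely many proper subspaces defined by the irreducible
factors of $f$. One of $f$, $g$ and $\operatorname{Res}_x(f,g)$ is a nonzero
polynomial in $X$ alone. It lies in the ideal $(f,g)$ and has degree at most
$2n(\xi+1)$. By the Schwartz--Zippel lemma, the given polynomials remain coprime
after a random substitution for $X$, except with probability at most
$\eta=2n(\xi+1)/|\Gamma|$.

Now let $1\le i\le\rho$, and let $X$ be an $i\times n$ matrix of indeterminates.
Let $v(X)$ be the vector of $i\times i$ minors of $X\m C(Z)$, divided by
$D_i(Z)$. Let $\m D$ be the $i$-th compound matrix of $\m C(Z)$, divided by
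$D_i(Z)$. Then $\m D$ has coprime entries and rank $\binom\rho i$. By the
Cauchy--Binet formula, the nonzero coefficients of $v$ as a polynomial in $X$ are
the nonzero rows of $\m D$, up to sign. In particular no nonconstant element of
$\K[x]$ divides $v$.

The vector $v$ is multilinear and alternating in the rows of $X$. Hence the gcd
$\gamma$ of its entries has the same degree, $0$ or $1$, in every row. If that
degree is $1$, then $v=\gamma\,w(x)$ for some vector $w$, so $\m D$ has rank $1$
and $i=\rho$. Thus $\gamma=1$ for $i<\rho$, and $G_i=D_i$ fails with probability
at most $\eta$ for each of $R$ and $R'$.

For $i=\rho$, let $X'$ be a second matrix of indeterminates. A common factor of
$v(X)$ and $v(X')$ lies in $\K[x]$, so it is constant, and the gcd assertion
fails with probability at most $\eta$. Finally, each of $G_\rho(R,Z)$ and
$G_\rho(R',Z)$ vanishes with probability at most $n/|\Gamma|\le\eta$. The total
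is at most $(2n+1)\eta$.
\end{proof}

Suppose that the conclusion of the lemma holds, and let $(h_i)$ and $(h_i')$ be
the Hermite diagonals of $R\,\m C(Z)$ and $R'\m C(Z)$. Then
$h_i=h_i'=D_i/D_{i-1}$ for $i<\rho$, and $\gcd(h_\rho,h_\rho')=D_\rho/D_{\rho-1}$,
and $h_i=h'_i=0$ for $i>\rho$. So the invariant factors of $\m C(Z)$ are the
polynomials $\gcd(h_i,h_i')$.

\subsection{Smith Forms along a Walk}\label{sec:smith}

It remains to find the Hermite diagonals of all the $R\,\m C(Z_t)$. Let $L$ be
the column module of
$\left[\begin{smallmatrix}R\m C\\ \m I\end{smallmatrix}\right]$, with coordinates
$y_1,\dots,y_n,u_1,\dots,u_{2n}$. It has height at most $\xi$.

A \emph{box} of side $m$, a power of two, is a pair $(i,T)$, where $0\le i<n$ is
a multiple of $m$ and $T$ is a dyadic interval of $m$ times. Let $Z^-$ and $Z^+$
be the intersection and the union of the $Z_t$ with $t\in T$, so that
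$|Z^+\setminus Z^-|<m$. The slice of the box is
\[
L_{i,T}=L\bigl[\{y_1,\dots,y_i\}\cup\{u_j:j\notin Z^+\},\ \
\{y_1,\dots,y_{i+m}\}\cup\{u_j:j\notin Z^-\}\bigr].
\]
It has at most $2m$ coordinates. The slice of the box $(i,\{t\})$ is generated by
entry $i+1$ of the Hermite diagonal of $R\,\m C(Z_t)$.

By \eqref{eq:trans}, the slices of the four boxes of side $m/2$ inside $(i,T)$
are slices of $L_{i,T}$. We compute them recursively with $\Slice$, as in
Algorithm~\ref{alg:grid}, with one change. Call a box \emph{inactive} if all the
$y$-coordinates of its slice are identically zero. All pivots in such a box are
zero, and we do not subdivide it.

The slices for a fixed $T$ are not consecutive slices of one chain, so
Lemma~\ref{lem:add} does not bound the sum of their heights. The choice of $R$
supplies a bound instead.

\begin{lem}\label{lem:boxes}
Fix $T$, and suppose that $R$ is good for $Z^-$ and $Z^+$. Then the heights of
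the slices of the active boxes $(i,T)$ sum to at most $4\xi$.
\end{lem}
\begin{proof}
Let $\rho$ be the rank of $\m C(Z^-)$. The rank of $\m C(Z^+)$ is at most
$\rho+m$. If $i\ge\rho+m$, then by goodness the first $i$ rows of $R\,\m C(Z^+)$
have the same kernel as $\m C(Z^+)$. So $y_1=\dots=y_i=0$ forces $y=0$, and the
box is inactive. At most two boxes have $\rho-m\le i<\rho+m$, and each has height
at most $\xi$ by Lemma~\ref{lem:add}.

Now let $i+m<\rho$. Let $\m Y$ be the first $i+m$ rows of $R\,\m C$, and let $V$
be the quotient of $\K[x]^{i+m}$ by the column module of $\m Y(Z^-)$. By goodness
$\dim_\K V=\deg D_{i+m}(Z^-)$. The slice $L_{i,T}$ is the kernel of the map
\[
\phi:\ (y_{i+1},\dots,y_{i+m},\ u_{Z^+\setminus Z^-})\ \longmapsto\
(0,\dots,0,y_{i+1},\dots,y_{i+m})^{\mathsf T}
-\m Y(Z^+\setminus Z^-)\,u_{Z^+\setminus Z^-}\ \in V.
\]
So it has full rank, and its height is the dimension of the image of $\phi$.

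The cokernel of $\phi$ is $\K[x]^i$ modulo the column module of the first $i$
rows of $R\,\m C(Z^+)$. Its dimension is $\deg G_i(R,Z^+)\ge\deg D_i(Z^+)$. Every
$i\times i$ minor of $\m C(Z^+)$ uses at least $i-m$ columns from $Z^-$, so by
Laplace expansion $D_{i-m}(Z^-)$ divides $D_i(Z^+)$. Therefore
\[
\hgt L_{i,T}\le\deg D_{i+m}(Z^-)-\deg D_{i-m}(Z^-).
\]
Summed over the multiples $i$ of $m$ with $0\le i<\rho-m$, the right side
telescopes to at most $2\xi$.
\end{proof}

\begin{thm}\label{thm:smith}
Let $\m F\in\K[x]^{n\times n}$ have average column degree at most $s$, where
$s\ge1$, and let $\Gamma\subseteq\K$ be finite. The Smith forms of all members of
a given walk with $O(n)$ members can be computed by a Monte Carlo algorithm with
$\sO(n^\omega s)$ operations. It draws $O(n^2)$ elements from $\Gamma$, and fails
to return the correct answer with probability $O(n^4s/|\Gamma|)$.
\end{thm}
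\begin{proof}
Draw $R$ and $R'$, and run the recursion for each, one value of $m$ at a time.
Report failure if the heights of the active boxes for some $T$ sum to more than
$4\xi$. Otherwise take the gcds described after Lemma~\ref{lem:random}, at a cost
of $\sO(\xi)$ for each $t$.

There are fewer than $4n$ sets $Z^\pm$, and they include every $Z_t$. The
conclusion of Lemma~\ref{lem:random} holds for all of them except with
probability at most $24n^3(\xi+1)/|\Gamma|$. When it holds,
Lemma~\ref{lem:boxes} shows that no failure is reported, and the output is
correct.

Forming $R\,\m C$ and the first slice costs $\sO(n^\omega s)$. By
Lemma~\ref{lem:slice}, subdividing the active boxes for one interval $T$ of
length $m$ costs $\sO(m^{\omega-1}(n+4\xi))$. There are $n/m$ such intervals,
which together cost $\sO(m^{\omega-2}n^2s)\subseteq\sO(n^\omega s)$.
\end{proof}

If $\K$ is a small finite field, we work in an extension of degree
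$O(\log(ns))$. This changes neither the Smith forms nor the cost bound, and makes
the failure probability less than $1/2$.

\begin{cor}
Each of the following can be computed within the stated bound. The determinants
and characteristic polynomials are deterministic over any field. The Smith and
Frobenius forms, given without transformation matrices, are Monte Carlo as in
Theorem~\ref{thm:smith}.
\begin{enumerate}
\item[(a)] The determinants and Smith forms of all leading principal submatrices
of $\m F$, in $\sO(n^\omega s)$ operations.
\item[(b)] The determinants and Smith forms of
$\m F+\m a_1\m b_1^{\mathsf T}+\dots+\m a_t\m b_t^{\mathsf T}$ for
$t=1,\dots,n$, in $\sO(n^\omega d)$ operations, where $\m F$ and the given
vectors have degree at most $d$ and $d\ge1$.
\item[(c)] For $A\in\K^{n\times n}$, the characteristic polynomials and Frobenius
forms of all leading principal submatrices, and of all principal submatrices of
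order $n-1$, in $\sO(n^\omega)$ operations.
\end{enumerate}
\end{cor}
\begin{proof}
The matrices in (a) lie on a walk with $O(n)$ members, and so do the submatrices
of $x\m I-A$ needed for (c). For (b), let $\m P$ and $\m Q$ have columns $\m a_t$
and $\m b_t$. The leading principal submatrix of order $n+t$ of
$\left[\begin{smallmatrix}\m F&\m P\\-\m Q^{\mathsf T}&\m I\end{smallmatrix}\right]$
is equivalent, by transformations of determinant $1$, to the direct sum of the
$t$-th matrix and an identity matrix. Now apply (a).
\end{proof}

\section{Conclusion}

Up to logarithmic factors, the Hermite diagonals of all leading submatrices of a
polynomial matrix can be found at the best known cost for a single one. The
reason is that the subproblems along a diagonal share one degree sum.

Two questions remain. First, the recursion of Section~\ref{sec:smith} with $R=I$
gives the Hermite diagonals along any walk with $O(n)$ members,
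deterministically. Bounding each height by $\xi$ shows that it costs
$\sO(n^3s)$, and we have not been able to lower this to $\sO(n^\omega s)$.
Second, we do not know whether all the Smith forms along such a walk can be found
in $\sO(n^\omega s)$ operations without randomization.

\end{document}
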